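# Objective Selection without Repeated Work: How Many Instances of the Optimizer Are Needed?

Claude

*Autonomous unpublished manuscript*

***Abstract*—When an optimization algorithm is run on $K$ objectives with the same random seed, the runs may share most of their states. This paper asks how many instances of the algorithm must be kept in memory in order to pay only for the distinct states. It is assumed that an iteration identifies the next state under every objective, and that only instances count as memory. The overhead is the expected number of iterations per distinct state needed to execute all runs up to a horizon $D$.**

**If separated runs never meet again, the optimal overhead with a fixed number $m$ of instances is $\Theta(K^{1/m})$. If they may meet again, this gain disappears: in the worst case over underlying algorithms and horizons, every randomized controller with $o(\log K)$ instances has overhead $K^{1-o(1)}$. On the other hand, an algorithm with overhead $O(m^3D^{1/m}\log K)$ is presented, so $\lceil\log D\rceil$ instances always give a polylogarithmic overhead. The case of an unknown horizon is also treated.**

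## I. Introduction

Extra objectives can guide an optimization algorithm to an optimum of the target objective, but one rarely knows which of them will do so. Buzdalov's switch-and-restart algorithm SaRA [1] tries $K$ objectives in turn on a single instance of the underlying algorithm. Its expected running time is at most $4K\min_O T_O$, where $T_O$ is the expected time to reach a target optimum by optimizing $O$. This matches, up to a constant factor, running $K$ instances side by side.

However, SaRA pays the factor $K$ even when all the objectives are identical [1, Theorem 4]. Extra objectives may be generated automatically [2], and nothing prevents them from agreeing most of the time. With $K$ instances such redundancy is easy to exploit: instances that are in the same state make one iteration together. This raises a question which does not seem to have been asked. *Can a few instances compete with a parallel run that never repeats work?*

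The answer depends on whether runs that have separated can meet again. In the model of Section III, with $m$ instances and horizon $D$, the following holds.

- If they cannot, the worst-case overhead lies between $\lfloor K^{1/m}\rfloor/(m+1)$ and $K^{1/m}+1$ (Theorem 1). This is an elementary baseline.
- If they can, the overhead $O(m^3D^{1/m}\log K)$ is achievable (Theorem 2). The dependence on $D$ is optimal for every fixed $m$.
- If they can and the horizon is unrestricted, $o(\log K)$ instances cannot improve the exponent of the trivial overhead $K$ (Theorem 3). Thus a second instance turns $K$ into $\sqrt K$ in the first case, while no constant number of instances achieves $K^{0.99}$ in general.

Section II reviews earlier work. Section III defines the model and proves Theorem 1. Section IV contains the two main results. Section V connects them with the search for an optimum when no horizon is given, and Section VI sums up.

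## II. Related Work

### A. Restarts and Limited Memory

Kao, Ma, Sipser and Yin [3] found the optimal deterministic way to combine $K$ algorithms using a given number of memory areas, in a path-searching model. Their algorithms share no work, so the ratio is $\Theta(K)$ for any amount of memory. Restart strategies [4], including those that cache suspended runs [5], do not share states between different runs either.

### B. Checkpoints and Shared Execution

Trade-offs of the form $D^{1/m}$ are well known for moving backwards along one computation with $m$ checkpoints [6], [7]. The use of $m$ geometric scales in Theorems 1 and 2 comes from there. Sharing common prefixes of runs is the idea of simulation cloning [8]. The closest problem is multiversion replay [9], where checkpoints are chosen for a given *tree* of executions. Instances move like the pebbles of a jumping automaton [10], although the controller considered here has unlimited memory of its own.

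The new difficulty is that the runs form an unknown acyclic graph. An objective may enter a state long after that state has left the memory, and only then does its exit from that state become relevant. No bounds for this situation appear to be known.

### C. Techniques

Lemma 3 uses the leave-one-out counting behind the sampling lemma of Gärtner and Welzl [11]. The lower bound is built on pointer chasing [12], and the last step of Lemma 4 is a standard direct product argument for decision trees [13], [14]. Section V uses a binary search under a doubling budget, as in [15].

## III. General Switch-and-Copy Algorithms

There are $K\ge2$ objectives. One seed fixes the random numbers of the underlying algorithm, and the iteration counter is a part of its state. The states are thus arranged in *layers* $0,1,2,\dots$, with one initial state in layer $0$. Each objective $O$ is a map $f_O$ from every layer to the next one. As in [1], the underlying algorithm is otherwise arbitrary.

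The *run* of $O$ consists of the states in layers $0,\dots,D-1$ obtained by applying $f_O$ repeatedly. Let $n_t$ be the number of distinct states of the $K$ runs in layer $t$, and let $N=\sum_t n_t$. Note that $D\le N\le KD$.

A *controller* has $m$ instances, each holding one state. It may restart an instance or copy one instance to another for free. At unit cost it may *iterate* an instance that holds a state $x$. It then learns the names of $f_O(x)$ for all $O$, and may write any of these states to any instances. The state $x$ is now called *expanded*.

This describes, for example, a generation whose offspring are evaluated on all objectives at once. A name is a fingerprint: it identifies a state, but the state cannot be rebuilt from it. The controller's own notes and computations are free.

The task is to expand all $N$ states. The *overhead* is the expected cost divided by $N$. It equals $1$ for $K$ instances moving layer by layer, and it is at most $K$ for one instance executing the runs in turn. Logarithms are binary.

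### A. Blocks and Sweeps

Both lower bounds place the states in a layout of nested *blocks* of levels $0,\dots,h$, with a single block of level $h$. Several states may have the same position in the layout.

A block of level $\ell\ge1$ begins with a *lane*, which is a path of $L_\ell$ positions. The lane is followed by one or more *periods*, each made of parallel *sub-blocks* of level $\ell-1$. A block is entered only at the start of its lane. From a sub-block one can go only to the next period or, after the last period, out of the block.

A *moment* is an iteration executed inside a block of level $0$. Let $X$ be the block of level $\ell$ containing it, and let $Y$ be the sub-block of $X$ containing it. The moment is *guarded at level $\ell$* if some instance is then in $X$ but not in $Y$. Let $\mathrm{lane}(X)$ be the total number of iterations executed on the lane of $X$.

**Lemma 1.** *Every moment is guarded at no more than $m-1$ levels. The moments in a block $X$ of level $\ell\ge 1$ can be split into at most $\mathrm{lane}(X)/L_\ell$ consecutive groups, called* sweeps*, with the following property. Within one sweep and one period, all moments unguarded at level $\ell$ lie in the same sub-block.*

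*Proof:* Each of the other $m-1$ instances guards at most one level.

Give a moment in $X$ the number $\lfloor c/L_\ell\rfloor\ge1$, where $c$ counts the iterations on the lane of $X$ so far. Moments with equal numbers form a sweep. Consider an unguarded moment in a sub-block $Y$ and a later moment in another sub-block $Y'$ of the same period. At the first moment, all instances in $X$ are in $Y$, and $Y'$ is unreachable from $Y$. So the state in $Y'$ stems from a restart or from an instance outside $X$. The whole lane was therefore crossed in between, and the two numbers differ. ■

### B. Runs That Never Meet Again

**Theorem 1.** *If separated runs never meet again, a deterministic controller with $m$ instances achieves the overhead $K^{1/m}+1$. Conversely, let $b=\lfloor K^{1/m}\rfloor\ge2$. There are such runs, with $D<2b^m$, on which every controller has overhead at least $b/(m+1)$.*

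*Proof:* The states form a tree. Put $\alpha=K^{1/m}$. The *weight* of a state is the number of objectives passing through it, which is known once its parent is expanded. Its *rank* is the least $j\in\{1,\dots,m\}$ such that the weight exceeds $\alpha^{m-j}$, or $m$ if there is none. Ranks do not decrease down the tree. In a connected component of rank $j$, all weights lie between $\alpha^{m-j}$ and $\alpha^{m-j+1}$, so the component has at most $\alpha$ leaves.

Instance $j$ explores such a component by descending from its top to a new leaf, as often as needed. It gets to the top by a restart, or by one iteration of the instance that holds the parent of the top. Each state is expanded on first arrival, and the components hanging from it are explored at once by instances of larger rank. Every state is entered at most $\alpha$ times, so the cost is at most $(\alpha+1)N$.

For the lower bound, take $h=m$ and $L_\ell=b^\ell$. A block of level $0$ is a single state, and every other block has one period of $b$ sub-blocks. Send at least one objective to each of the $b^m$ blocks of level $0$. Then $N=(m+1)b^m$ and $D<2b^m$.

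By Lemma 1, the first expansion of each block of level $0$ is unguarded at some level $\ell$. One sweep of a block of level $\ell$ accounts for at most $b^{\ell-1}$ such expansions. Hence $b^m\le\sum_X\mathrm{lane}(X)/b$, and the cost is at least $b^{m+1}$. ■

## IV. Runs That Meet Again

### A. Upper Bound

An objective can be led through expanded states by reading the notes. When it leaves them, an instance has to be brought to the exit. The idea is to order the known states so that the instances can tour them cheaply, and so that a new run rarely moves backwards in the order.

The algorithm works in rounds. At the start of a round, the runs of $mq$ independent uniformly random objectives are known. They are split into samples $S_0,\dots,S_{m-1}$ of size $q$. Let $V$ be the set of states on the runs of $S_0$.

Put $\beta=\lceil D^{1/m}\rceil$ and $\Delta_j=\beta^{m-j}$, and draw $\sigma$ uniformly from $\{0,\dots,\Delta_1-1\}$. For $1\le j<m$, cut the range of layers before every layer $a\ge1$ with $a+\sigma\equiv0\pmod{\Delta_j}$. The parts are the *$j$-intervals*, and the whole range is the only $0$-interval. The intervals are nested, and a $j$-interval has at most $\Delta_j$ layers.

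Ordered partitions $P_0,\dots,P_{m-1}$ of $V$ into *cells* are now defined, each refining the previous one and its order. Two notions are used.

- A visit of a run to $v$ is *$j$-regular* if $v\in V$ and no earlier state of the run lies in a later cell of $P_j$. In that case, the earlier visits of the run to the same cell are $j$-regular too. A $j$-regular visit is also $(j-1)$-regular.
- A *$j$-link* is a pair $(u,v)$ in one cell of $P_j$ such that a run from $S_0,\dots,S_j$ visits $u$ and later visits $v$ $j$-regularly.

The partition $P_0$ has the single cell $V$. To obtain $P_j$, take each *piece*, that is, the part of a cell $C\in P_{j-1}$ that lies in a $j$-interval $I$, and proceed as follows.

1. The *sources* of the piece are its states with no incoming $(j-1)$-link from the piece. Order them by any rule that does not use $S_j,\dots,S_{m-1}$.
2. The *arcs* of the piece are the pairs $(u,v)$ in it such that a run from $S_0,\dots,S_j$ visits $u$ and later visits $v$ $(j-1)$-regularly. They include its $(j-1)$-links, so every state is reachable from a source.
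3. The *label* of a state is the last source from which it is reachable along arcs. States with equal labels form a cell.

The new cells are ordered by $C$, then by $I$, then by label.

**Lemma 2.** *For $j\ge1$, every $(j-1)$-regular visit of a run from $S_0,\dots,S_j$ is $j$-regular. For $j\ge0$, every cell of $P_j$ contains a* root *from which all its states are reachable along $j$-links.*

*Proof:* Let such a run visit $v$ $(j-1)$-regularly. An earlier state of the run in $V$ is either in an earlier piece or joined to $v$ by an arc. Labels do not decrease along arcs, which proves the first claim.

The root of $V$ is the initial state. For $j\ge1$, let $v$ have label $y$. Every state on a chain of arcs from $y$ to $v$ also has label $y$. By the first claim these arcs are $j$-links, so $y$ is a root. ■

Call a visit *regular* if it is $(m-1)$-regular, and *irregular* otherwise.

**Lemma 3.** *Fix $\sigma$ and a state $v$. Consider a member of one of the samples, or an independent uniformly random objective. Its run visits $v$ irregularly with probability at most $m/(q+1)$.*

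*Proof:* Take an independent objective first. Among $q+1$ independent runs, at most one is the only visitor of $v$. So, by symmetry, a visit that is not $0$-regular has probability at most $1/(q+1)$.

Now let $j\ge1$ and $v\in V$, and fix $S_0,\dots,S_{j-1}$. This fixes the pieces and their ordered sources. Take $q+1$ independent runs. Say that one of them *fails* if, with the other $q$ used as $S_j$, its visit to $v$ is $(j-1)$-regular but not $j$-regular. It suffices to show that at most one run fails.

Let $W$ be the set of those among the $q+1$ runs that visit $v$ $(j-1)$-regularly, and suppose it is nonempty. Form the arcs using all $q+1$ runs. Let $y$ be the resulting label of $v$, and take a chain of arcs from $y$ to $v$. Let $z$ be the first state of this chain visited by a run from $W$, say by $\rho^*$. No arc of the chain before $z$ comes from $W$. Moreover, either $z=v$ or $\rho^*$ supplies the arc $(z,v)$.

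Hence removing any other run $\rho\in W$ leaves the label of $v$ equal to $y$. The earlier states of $\rho$ in the piece had labels at most $y$, and removing arcs cannot raise labels. So $\rho$ does not fail. Summing over $j$ gives the bound.

By Lemma 2, a run from $S_0$ has no irregular visits, and a visit of a run from $S_l$, $l\ge1$, is irregular only if it is not $(l-1)$-regular. Such a run is independent of $S_0,\dots,S_{l-1}$, so the same bound applies. ■

Regularity can be decided from names, and all states of $V$ are expanded. A stretch of regular visits can therefore be followed for free. If it ends at $u$ and an irregular visit comes next, the objective *waits* at the cell of $P_{m-1}$ that contains $u$. The algorithm is shown in Fig. 1.

```
 1: draw objectives O_1, O_2, ... independently and uniformly
 2: execute the runs of O_1, ..., O_m one by one;  q ← 1
 3: loop
 4:     build P_0, ..., P_{m-1} from the runs of O_1, ..., O_{mq}
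 5:     B ← all objectives if mq ≥ K, else O_{mq+1}, ..., O_{2mq}
 6:     follow each objective of B for free until it waits or ends
 7:     for each cell C of P_{m-1}, in order do
 8:         for j ← 1 ... m-1 do
 9:             bring instance j to the root of the cell of P_j containing C
10:         while some objective waits at C do
11:             execute its irregular stretch with instance m
12:             follow it for free until it waits or ends
13:     if mq ≥ K then return else q ← 2q
```

Fig. 1. The switch-and-copy algorithm

**Theorem 2.** *For every $m\ge1$, the algorithm in Fig. 1 uses $m$ instances, always expands all $N$ states, and has overhead $O(m^3D^{1/m}\log K)$.*

*Proof:* By the definition of regularity, an objective served at a cell waits next at the same cell or a later one. So one tour completes all runs of $B$. Line 2 costs $mD\le mN$, and there are $O(\log K)$ rounds. It remains to bound the expected cost of a round. Below, a copy of "instance $0$" means a restart.

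*Line 11.* Instance $m$ is copied from instance $m-1$ and moved along links to the state where the objective waits. This takes at most $\beta-1$ iterations. An irregular stretch of length $l$ thus costs at most $\beta+l\le(\beta+1)l$. As $|B|\le mq$, Lemma 3 bounds the expected number of irregular visits by $m^2N$. In the last round, the sum over all objectives is $K$ times the mean over a random one, so the same bound holds. The expected cost is at most $(\beta+1)m^2N$.

*Line 9.* Instance $j$ is repositioned once for each cell of $P_j$. It is copied from instance $j-1$ and moved along $(j-1)$-links, in at most $\Delta_{j-1}$ iterations. The move is free if the two roots coincide.

Otherwise, the new root $y$ is a source of a piece $(C,I)$ and is not the root of $C$. By Lemma 2 there is a $(j-1)$-link $(u,y)$. Since $y$ is a source, $u$ precedes $I$. So $I$ starts at a cut layer $a$.

Consider the sample run that supplies this link. Any $(j-1)$-regular visit of this run between $u$ and $y$ lies in $C$. If it also lay in $I$, it would give a link to $y$ from inside the piece. So $y$ is the first $(j-1)$-regular visit of this run in $I$. Either $y$ is in layer $a$, or the visit of this run in layer $a$ is irregular.

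The number of such roots in $I$ is therefore at most $n_a$ plus the number of sample runs that are irregular in layer $a$. Given $\sigma$, Lemma 3 bounds its expectation by $(1+m^2)n_a$. Each layer $a\ge1$ is a cut layer with probability $1/\Delta_j$. The expected cost of moving instance $j$ is thus at most

$$\Delta_{j-1}\sum_a\frac{(1+m^2)n_a}{\Delta_j}\le\beta(1+m^2)N.$$

Summing over $j$, a round costs $O(m^3\beta N)$ in expectation. ■

### B. Lower Bound

In the construction below, an objective passes through a long sequence of switches, each implemented by a sub-block. A controller that keeps a checkpoint at this level can evaluate the switches in order. Otherwise it must either evaluate many switches that are off the route, or cross the lane again for every few objectives. The construction is nested, and $m$ instances guard only $m-1$ of its levels at a time.

Let $k\ge12$, $h\ge1$, $K=2^{kh}$ and $w=2^{k-1}$. Consider a network with wires $\{0,1\}^k$ and $M=K^2k$ periods. It consists of $K$ *segments*, a segment consists of $K$ *windows*, and a window consists of $k$ periods.

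In the $r$-th period of a window there are $w$ *switches*, each joining two wires that differ in coordinate $r$. A switch has a bit, and it exchanges its wires if this bit is $1$. In each segment, the *route* starts on the wire $0^k$ and follows the switches.

Suppose the bits are independent and uniform, and an adaptive algorithm queries them. Put $Q=wK/256$. Call a segment *shortcut* if both of the following hold:

- all switches of its route are among the first $Q$ queries to this segment;
- no $K/2$ of these switches are queried in the order in which the route passes them.

**Lemma 4.** *For every randomized query algorithm, the probability that at least $3K/4$ segments are shortcut is at most $2^{-K/2}$.*

*Proof:* One may assume the algorithm is deterministic. Consider first a single segment and its first $Q$ queries.

From the wire on which the route enters a window, there are $2^k$ ways through the window, one for each exit wire. A way is *free* if none of its switches has been queried. Given the answers and the bits of the earlier windows, each free way is the true one with probability $2^{-k}$.

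A window is *active* while the true way is free and more than $2^k/16$ ways are free. It is *skipped* if it stops being active while the true way is still free. At the first time when at most $2^k/16$ ways are free, the true way is among them with probability at most $1/16$. So each window is skipped with probability at most $1/16$.

A query is *lucky* if it hits the route while some earlier window is active. Condition on the answers so far, on the index $j$ of the first active window, and on the bits of the windows before $j$. The exit wire of window $j$ is then uniform on more than $2^k/16$ wires. It is independent of the bits of the later windows, which only permute the wires. Hence the next query is lucky with probability at most $2\cdot16/2^k=16/w$.

The expected number of skipped windows plus lucky queries is at most $K/16+16Q/w=K/8$. With probability at least $3/4$, this number is below $K/2$. If in addition the whole route is queried, more than $K/2$ windows are not skipped and have a first hit that is not lucky. Each of these windows is active until its first hit, so these hits occur in the order of the windows. A segment is thus shortcut with probability at most $1/4$.

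For the whole network, define the *value* of a segment as the largest conditional probability that it ends up shortcut, given its own queries and answers, over all ways to continue. A query changes one value and does not increase it in expectation. So the product of the values over a fixed set of $3K/4$ segments is a supermartingale. All these segments are shortcut with probability at most $4^{-3K/4}$, and there are at most $2^K$ such sets. ■

**Theorem 3.** *Let $k\ge12$, $h\ge1$ and $K=2^{kh}$. For every randomized controller with $m$ instances there are $K$ objectives and a horizon $D\le K^{5h}$ for which its overhead is at least*

$$\frac{K}{2^{km}\,(2^{13}k)^h\,\log^3K}.$$

*Proof:* **The layout.** A block of level $0$ has a lane of one position followed by $K$ parallel *private* positions, one for each objective. A block of level $\ell\ge1$ has a lane of length $L_\ell=(2wM)^\ell$ and $M$ periods of $w$ sub-blocks. A state is a position together with one *register* bit for each level $\ell$ such that the position lies in a sub-block of a block of level $\ell$. The initial state starts the top lane, and the horizon ends with the top block.

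The following data are chosen independently and uniformly.

- For every objective, block of level at least $1$, and period: a bijection between the $w$ switches and the $w$ sub-blocks. These are disclosed to the controller.
- For every private position: $h$ bits called *symbols*, one for each level.

**The transitions.** Along a lane, all objectives move forward and the registers are unchanged. From a lane of level $0$, objective $O$ goes to its own private position. Leaving a private position adds its symbols to the registers modulo $2$. All objectives leave a private position as its owner does.

In a block of level $\ell\ge1$, objective $O$ starts every segment on the wire $0^k$. In the $r$-th period of a window, it enters the sub-block that its bijection assigns to the switch of its wire. Register $\ell$ is then set to coordinate $r$ of the wire. When $O$ leaves the sub-block, this switch and the new value of register $\ell$ determine its next wire.

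The *local path* of a pair $(O,X)$ is the sequence of private positions that $O$ passes if it enters $X$. It does not depend on registers or symbols of levels above that of $X$. In a block $X$ of level $\ell$, objective $O$ thus follows the route of the network above. The bit of the switch assigned to a sub-block $Y$ is the parity of the level-$\ell$ symbols on the local path of $(O,Y)$.

**The size.** Put $Z=(2wM)^h\le K^{4h}$. There are $(wM)^{h-\ell}$ blocks of level $\ell$, and a position on their lanes carries $h-\ell$ registers. So the lanes of each level $0,\dots,h$ contain $Z$ states. The runs contain $KM^h=Z$ private states. Hence

$$D\le N\le(h+2)Z\le Z\log K\le K^{5h}.$$

Over all blocks $X$ of level at least $1$, there are at most $Z$ pairs $(O,X)$ and at most $Z$ segments. Note also that $\log Z\le\frac13\log^2K$.

**Credit.** Fix the random choices of the controller. A pair $(O,X)$ is *complete* once every position on its local path has been expanded, with any registers. In the end, all $K$ pairs of the top block are complete.

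Put $\theta=wK^2/4096$. Every pair has a *credit* $W(O,X)$, initially zero, which grows as follows.

- At level $0$, it becomes $1$ when the pair becomes complete.
- At level $\ell\ge1$, each increase of $W(O,Y)$ in a sub-block $Y$ is also added to $W(O,X)$. It is first multiplied by $w$ if the moment is guarded at level $\ell$.
- If $W(O,X)$ is still below $\theta^\ell$ at the moment when the pair becomes complete, it is raised to $\theta^\ell$. The pair is then called *subsidized*.

Let $u(X)$ be the number of subsidized pairs in $X$, and let $\ell(X)$ be the level of $X$. By Lemma 1, any increase is multiplied by $w$ at most $m-1$ times on its way up. Therefore

$$K\theta^h\le w^{m-1}\Big(\mathrm{cost}+\sum_X u(X)\,\theta^{\ell(X)}\Big).\tag{1}$$

The rest of the proof bounds $u(X)$.

**Openings.** Let $X$ have level $\ell\ge1$; "guarded" now refers to this level. For a sub-block $Y$, sum the increases of $W(O,Y)$ at guarded moments and at unguarded moments separately. The pair $(O,X)$ *opens* $Y$ at the first moment when one of the two sums reaches $\theta^{\ell-1}/2$. This happens no later than the completion of $(O,Y)$.

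Condition on all the random data except the level-$\ell$ symbols of $O$ in $X$. This fixes the local paths of $O$ in the sub-blocks, and the switch bits are independent and uniform. The controller learns a symbol only by expanding its position. Until $(O,Y)$ is complete, the symbols seen in $Y$ are independent of the switch bit of $Y$.

The whole execution can thus be simulated by a randomized algorithm that queries this bit when $Y$ is opened. It generates symbols as fresh random bits, except that the last one seen on each local path is chosen to give the right parity. So Lemma 4 applies to the openings. With probability at least $1-Z2^{-K/2}\ge3/4$:

> (A) Every pair has fewer than $3K/4$ shortcut segments.

**Agreements.** Fix a block. Because of the bijections, the sub-blocks used by the different objectives in the different periods are independent and uniform. Fix also a segment, one *marked* sub-block in each of its periods, and an interval $I_O$ of its periods, possibly empty, for each objective. An *agreement* is a pair $(O,p)$ with $p\in I_O$ such that $O$ uses the marked sub-block in period $p$.

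The number $\xi$ of agreements satisfies $\mathbb E\,e^{\xi}\le\exp\big(\frac2w\sum_O|I_O|\big)$. The number of choices of the block, segment, marks and intervals is at most

$$Z\,w^{Kk}(Kk)^{2K}\le2^{2K\log^2K}.$$

By Markov's inequality and the union bound, with probability at least $3/4$:

> (B) For all these choices, $\xi\le\frac2w\sum_O|I_O|+2K\log^2K$.

**Counting subsidies.** Assume (A) and (B), and let $(O,X)$ be subsidized. Before the subsidy, its credit was below $\theta^\ell$. So by that moment it had made fewer than $2\theta=KQ/8$ openings, and fewer than $2\theta/w=K^2/2048$ guarded ones.

Fewer than $K/8$ segments therefore had more than $Q$ openings. All switches of the route had been opened. By (A), more than $K/8$ segments each contain $K/2$ switches of the route that were opened in route order. Discard the guarded openings among these. More than $K^2/32$ openings remain; call them *selected*.

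Consider one segment and one sweep of $X$. By Lemma 1, the unguarded moments determine at most one sub-block in each period. Mark it, and mark an arbitrary one if there is none. For each subsidized $O$, let $I_O$ be the smallest interval containing the periods of its selected openings in this segment and sweep. Every such opening is an agreement.

Since the selected openings of a segment occur in route order, the intervals of one objective for different sweeps are disjoint. Let $s$ be the number of sweeps. Summing (B) over all sweeps and all $K$ segments gives

$$u(X)\frac{K^2}{32}\le\frac2w\,u(X)\,K^2k+2sK^2\log^2K.$$

As $w\ge128k$, it follows that

$$u(X)\le128\,s\log^2K\le128\log^2K\cdot\frac{\mathrm{lane}(X)}{L_\ell}.$$

**The cost.** Since $\theta=2wM/(2^{13}k)$, one has $\theta^\ell\le L_\ell$ and $\theta^h=Z/(2^{13}k)^h$. By (1), with probability at least $1/2$,

$$\frac{KZ}{(2^{13}k)^h}\le129\,w^{m-1}\log^2K\cdot\mathrm{cost}.$$

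Finally, $258\,w^{m-1}\le2^{km}$. So for some choice of the random data, the expected cost is at least $Z\log K$ times the claimed bound. As $N\le Z\log K$, the theorem follows. ■

### C. The Number of Instances

Theorem 3 extends to arbitrary $K$ by duplicating objectives. Let $0<\varepsilon<1$.

First, fix $k\ge12$ with $(13+\log k)/k\le\varepsilon/3$, and put $h=\lfloor(\log K)/k\rfloor$. For large $K$, every controller with $m\le\frac{\varepsilon}{3k}\log K$ instances has worst-case overhead at least $K^{1-\varepsilon}$. Thus **$o(\log K)$ instances give the overhead $K^{1-o(1)}$**.

Second, for fixed $m$, put $h=\lceil2m/\varepsilon\rceil$ and $k=\lfloor(\log K)/h\rfloor$. The bound $K^{1-\varepsilon}$ then holds, for large $K$, already with a horizon polynomial in $K$.

In the other direction, Theorem 2 with **$\lceil\log D\rceil$ instances gives the overhead $O(\log^3D\,\log K)$** for $D\ge2$. For any $m$, the example of Theorem 1 has overhead $\Omega(D^{1/m}/m)$. So the factor $D^{1/m}$ in Theorem 2 cannot be replaced with a smaller power of $D$.

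## V. The Impact of an Unknown Horizon

In [1], no horizon is given, and the goal is to find a target optimum. Suppose that expanding a state also tells whether it contains one. For the given seed, let $T$ be the least horizon within which some run contains such a state. Let $N(T)$ be the number of distinct states for this horizon. The parallel run that never repeats work costs at most $N(T)$.

**Theorem 4.** *(a) Suppose a controller completes every horizon $D\le T$ at expected cost at most $F\ge4$. Then, with the same instances and without knowing $T$ or $F$, an optimum can be found at expected cost $O(F\log F\log\log F)$.*

*(b) Suppose that, on some family of inputs, a controller finds the optimum at expected cost at most $\gamma N(T)$, whichever single state of the runs is declared optimal. Then, with the same instances, any horizon with at most $\bar N\ge2$ states, where $\bar N$ is known, can be completed on these inputs at expected cost $O(\gamma\bar N\log\bar N)$.*

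*Proof:* (a) In phase $r=1,2,\dots$, put $d=0$. For $i=r-1,\dots,0$, make $\lceil\log8r\rceil$ independent attempts at the horizon $d+2^i$, each stopped after $2^r$ iterations. If one of them is completed, increase $d$ by $2^i$. Stop as soon as an optimum is seen.

Let $2^r\ge2F$, so that $T<2^r$. By Markov's inequality, with probability at least $7/8$ all tried horizons not exceeding $T$ are completed. The binary search then completes a horizon of at least $T$, which finds the optimum. Phase $r$ costs $O(2^rr\log8r)$, and summing over the phases gives the bound.

(b) Run the controller for $\lceil2\gamma\bar N\rceil$ iterations, reporting no optimum. Until a given state is expanded, this execution is the same as the one in which that state is optimal. So each state of the runs is expanded with probability at least $1/2$. Repeat until the notes show that all runs are complete. This takes $O(\log\bar N)$ repetitions in expectation. ■

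Apply part (a) to Theorem 2, using at most $\max(1,\lceil\log D\rceil)$ instances for the horizon $D$. If $m\ge\log T$, an optimum is found in $O(N(T)\log^6(KT))$ expected iterations. Here $N(T)\le KT$, and the expectation of $T$ over the seed is at most $\min_OT_O$. For identical objectives, $N(T)=T$. The factor $K$ of SaRA is thus replaced, up to logarithms, by the average number of distinct states per layer.

In Theorem 3, $\bar N=Z\log K$ and $\log\bar N=O(\log^2K)$. By part (b), the lower bound $K^{1-o(1)}$ holds for finding an optimum as well.

## VI. Conclusion

One instance is enough to compete with $K$ separate runs [1], but not with $K$ runs that share their common states. If separated runs stay apart, $m$ instances reduce the overhead to about $K^{1/m}$. If they can meet again, $o(\log K)$ instances leave the worst-case overhead at $K^{1-o(1)}$, while $\lceil\log D\rceil$ instances make it polylogarithmic.

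The results have two limitations. The algorithm of Theorem 2 records $K$ names for each expanded state, so it saves memory only when an instance is large compared with these notes. The lower bounds use artificial underlying algorithms, and say nothing about a particular one such as randomized local search.

It remains open whether $O(\log K)$ instances give a polylogarithmic overhead regardless of the horizon. Theorem 2 shows that they do when $D$ is polynomial in $K$.
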